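\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title[A half-entropy threshold for the optimal 4D-Var correction]{A half-entropy threshold for the optimal 4D-Var correction of expanding maps and solenoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the 4D-Var problem that Ni solves by the adjoint path-kernel method, a penalized correction steers a noisy model toward the data. We ask how much instability is removed by the best adapted correction. We answer this for expanding maps of the torus and their strongly contracting skew-product extensions, with any smooth bounded observation function and bounded data. Take small noise and a long window, keeping the product of the penalty weight and the noise variance fixed. Then the mean growth rate of unstable volume becomes $2h-\lambda$, where $h$ and $\lambda$ are the entropy and the unstable growth rate of the noise-free posterior. With one unstable direction, the Lyapunov exponent therefore changes sign at $h=\lambda/2$.

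We also treat systems with bounded derivatives and bounded observations, without hyperbolicity. There, the volume contraction caused by the correction gives exact expressions for the noise-gradient of the loss and for the gain from a noise-free rerun. On logarithmic average over a wide range of noise levels, this contraction equals the energy of the correction divided by the noise variance.

\smallskip
\noindent\textbf{MSC2020 subject classification numbers.} 37H15, 93E20, 37D20, 62M20.

\smallskip
\noindent\textbf{Keywords.} Data assimilation, Lyapunov exponent, Entropy, Optimal feedback, Small noise.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}

This paper computes the effect of the optimal 4D-Var correction on the instability of a model. Given data $y_t$, the formulation in \cite{Ni} minimizes $\E\Phi$, where
\begin{equation}\label{e:problem}
\Phi:=\frac1{2T}\int_0^T\big(|\phi(x_t)-y_t|^2+C|\xi_t|^2\big)\,dt,
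\qquad dx=F(x)\,dt+\sigma\,dB+\xi_t\,dt .
\end{equation}
The correction $\xi$ may be any adapted process. The experiments in \cite{Ni}, which use a cubic family of corrections, show three things. The optimizer drives $\sigma$ down, the loss falls when the trained model is rerun without noise, and the trained correction suppresses chaos. The loss contains no term for stability, so we ask how much instability its exact minimizer removes.

We work on $\TT^k\times\R^m$, where $\TT=\R/\mathbb Z$. We let $T$ be an integer and also apply a map at integer times, $x_n=f(x_{n-})$ for $1\le n\le T$. The choice $f=\mathrm{id}$ gives the SDE in \eqref{e:problem}. The choice $F=0$ gives a noisy map, with the correction acting between iterates. Throughout, $F,f,\phi$ are smooth with bounded derivatives of each positive order, $\phi$ is bounded, and $y$ is bounded and piecewise continuous.

Fix the model and $x_0$. Let $L$ be the minimal loss over all adapted corrections. From now on $\xi=\xi(t,x)$ is the minimizer, which is a feedback independent of $x_0$. Denote
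\[
r:=C\sigma^2,\qquad
\cE:=\frac1{\sigma^2T}\,\E\int_0^T|\xi|^2dt,\qquad
\kappa:=-\frac1T\,\E\int_0^T\dv\xi\,dt .
\]
We call $\cE$ the \emph{energy} and $\kappa$ the \emph{contraction} of the correction. The number $r$ plays the role of the observation variance.

The main theorem concerns the following systems. Write $x=(\theta,z)$, with $k\ge1$ and $m\ge0$, and assume
\begin{equation}\label{e:H}\tag{H}
F=0,\quad f(\theta,z)=(g(\theta),G(\theta,z)),\quad
\|(\nabla g)^{-1}\|\le a^{-1}<1,\quad \|\nabla_zG\|\le c .
\end{equation}
Here $c\in(0,1)$ depends only on $g$ and is given in \eqref{e:A}. This includes all smooth expanding maps of $\TT^k$, and Smale--Williams solenoids with strong contraction. The observation may depend on all coordinates.

Let $\Gamma:=\partial x_T/\partial x_0$ be the Jacobian of the \emph{corrected} system on a fixed noise path. With $\ell:=\log|\det\nabla g|$, define
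\[
\Lambda:=\frac1T\,\E\log\|\wedge^k\Gamma\|,\qquad
\lambda_\sigma:=\frac1T\,\E\sum_{n=1}^T\ell(\theta_{n-}).
\]
Thus $\Lambda$ is the mean sum of the $k$ largest finite-time Lyapunov exponents, and $\lambda_\sigma$ is the unstable growth rate of $f$ alone along the corrected paths.

The \emph{noise-free posterior} $\mu$ is the probability measure on $\TT^k$ given by
\[
d\mu(\theta)\ \propto\ \exp\Big(-\frac1{2r}\int_0^T|\phi(f^{\lfloor t\rfloor}(\theta,z_0))-y_t|^2dt\Big)\,d\theta .
\]
Its unstable growth rate and its entropy are
\[
\lambda:=\frac1T\,\E_\mu\sum_{n=0}^{T-1}\ell(g^n\theta),\qquad
h:=\frac1T\,H_\mu(\theta\mid g^T\theta).
\]
The last expression is the conditional Shannon entropy over the finitely many initial points that lead to a given final point.

\begin{theorem}[half-entropy law]\label{t:main}
Assume \eqref{e:H} and fix $r>0$. There are $K,\sigma_*>0$, depending only on $f,\phi,r$ and a bound for $|y|$, with the following property. For $\sigma\le\sigma_*$, $C=r/\sigma^2$, $T\ge\sigma^{-3}$, and every $x_0$,
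\[
|\Lambda-(\lambda_\sigma-\cE)|\le K\sigma,\qquad
|\lambda_\sigma-\lambda|+|\cE-2(\lambda-h)|\le K\sqrt\sigma .
\]
In particular,
\[
|\Lambda-(2h-\lambda)|\le K\sqrt\sigma .
\]
\end{theorem}

The data lower the entropy from $\lambda$ to $h$, and the correction lowers the growth rate by twice that amount. For $k=1$, the top exponent is positive if $h>\lambda/2+K\sqrt\sigma$ and negative if $h<\lambda/2-K\sqrt\sigma$. Corollary~\ref{c:phases} shows that both cases occur. In the usual reading of $h/\lambda$ as a dimension, the transition is at posterior dimension $1/2$.

The second theorem needs no hyperbolicity. Train $\xi$ at noise level $\sigma$, then run the same feedback at noise level $s\ge0$. Let $L_s$ and $\kappa_s$ be the expected loss and the contraction of that run. The noise-free rerun is $s=0$.

\begin{theorem}[exact identities]\label{t:exact}
Under the standing assumptions, for all $T$, $C>0$, $\sigma>0$ and $x_0$, the following hold.
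\begin{enumerate}
\item[(a)] $L_s=L+\frac C2(s^2-\sigma^2)\kappa_s$. At fixed $C$, we have $\partial L/\partial\sigma=C\sigma\kappa$.
\item[(b)] If $\sigma$ varies with $r$ fixed, then for all $0<\sigma_0<\sigma_1$,
\[
\Big|\int_{\sigma_0}^{\sigma_1}(\kappa-\cE)\,\frac{d\sigma}\sigma\Big|\le\frac{\sup|\phi-y|^2}{2r}.
\]
\item[(c)] Suppose the state space is a torus, $\dv F=0$, and $\det\nabla f$ is a nonzero constant. Then
\[
\int\exp\Big(\frac{2T}{r}(L_0-L)\Big)\,dx_0=1 .
\]
Moreover $\int L_0\,dx_0\le\int L\,dx_0$, and $\int L\,dx_0$ is nondecreasing in $\sigma$ at fixed $C$.
\end{enumerate}
\end{theorem}

By (a), the first two phenomena seen in \cite{Ni} hold for the optimal correction exactly when it contracts volume along the relevant run. By (c), they hold on average over $x_0$ for conservative models, whatever the data. Part (b) says that $\kappa=\cE$, the identity behind Theorem~\ref{t:main}, holds on logarithmic average with error $O(1/\log(\sigma_1/\sigma_0))$, uniformly in $T$.

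\subsection{Literature review}

\subsubsection{Stabilization in data assimilation}

The path-kernel method \cite{NiTangent} and its adjoint \cite{Ni} differentiate \eqref{e:problem} without requiring stability. The later work \cite{NiBranch} prescribes a linear gain and estimates the corrected growth rate by subtracting that gain. Nudging theorems such as \cite{AOT} likewise prove synchronization for a prescribed large gain. Carrassi, Ghil, Trevisan and Uboldi \cite{CGTU} studied the Lyapunov spectrum of a sequential assimilation scheme and showed numerically how observations lower it.

For optimal feedbacks, the exact results we know are linear. Expensive linear-quadratic control reflects an unstable eigenvalue $\lambda$ to $-\lambda$ \cite{KS}, and the associated Riccati equations are well understood for time-dependent coefficients \cite{Bou,BGA}. This reflection corresponds to $h=0$ in Theorem~\ref{t:main}. When $h>0$, the posterior is spread over exponentially many orbits, and linearizing around one of them does not describe the feedback. We know of no earlier formula for the exponent in this regime.

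\subsubsection{Conditioned dynamics}

The optimal correction samples a posterior on paths. This follows from Fleming's logarithmic transformation \cite{Fle}; see \cite{MN} for estimation problems. Parts (a) and (b) of Theorem~\ref{t:exact} are short consequences of that theory. Part (c) uses a Jacobian argument of the kind behind Jarzynski's equality \cite{Jar}.

Conditioned Lyapunov exponents \cite{ELR} average the \emph{original} Jacobian over conditioned paths. They correspond to $\lambda_\sigma$, whereas $\Lambda$ also includes the Jacobian of the feedback. The difference $\lambda-h$ is the analogue of the escape rate of Kantz and Grassberger \cite{KG}. A static relation between Gaussian posterior variance and dimension was found by Wu and Verd\'u \cite{WV}. Gerbino, Giachetti, Le Doussal and De Luca \cite{GGLD} found a transition in a tree model of monitored chaos, at the point where the posterior entropy rate vanishes. The transition here concerns the stability of the corrected flow, and it occurs at positive entropy.

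\subsection{Structure of the paper}

Section~\ref{s:prep} recalls the optimal correction, and Section~\ref{s:exact} proves Theorem~\ref{t:exact}. Section~\ref{s:main} proves Theorem~\ref{t:main}. Section~\ref{s:phases} exhibits the two phases and discusses the scope of the results.

\section{Notations and Preparations}\label{s:prep}

Let $P$ be the law of the uncorrected process. Define
\[
W(t,x):=\frac{|\phi(x)-y_t|^2}{2r},\qquad S_t:=\int_0^tW(s,x_s)\,ds,\qquad S:=S_T,
\]
\[
\psi(t,x):=\E_P\big[e^{-(S-S_t)}\mid x_t=x\big],\qquad U:=\log\psi .
\]
For fixed $T$, the function $\psi$ is bounded below by a positive constant. Differentiating under the expectation shows that it is smooth in $(x,\sigma,C)$, with bounded $x$-derivatives. By the Feynman--Kac formula,
\[
\partial_tU+F\cdot\nabla U+\frac{\sigma^2}2\big(\Delta U+|\nabla U|^2\big)=W
\]
between integer times, while $U(n-,x)=U(n,f(x))$ and $U(T,\cdot)=0$.

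Run the system with noise level $s$ and any adapted correction $\eta$ of finite energy. The process $U(t,x_t)$ does not jump, and It\^o's formula gives
\begin{equation}\label{e:verify}
\E\Phi=-\frac rTU(0,x_0)+\frac C{2T}\,\E\int_0^T|\eta-\sigma^2\nabla U|^2dt
-\frac{r(s^2-\sigma^2)}{2T}\,\E\int_0^T\Delta U\,dt .
\end{equation}
Taking $s=\sigma$ identifies the minimizer, and Girsanov's theorem gives the law $Q$ of the corrected path:
\[
\xi=\sigma^2\nabla U,\qquad L=-\frac rTU(0,x_0),\qquad
\frac{dQ}{dP}=\frac{e^{-S}}{\psi(0,x_0)} .
\]
We record two consequences, the second of which uses $\Delta\psi/\psi=\Delta U+|\nabla U|^2$:
\begin{equation}\label{e:split}
\frac Lr=\frac{\E_QS}T+\frac\cE2\le\sup W,
\end{equation}
\begin{equation}\label{e:defect}
\cE-\kappa=\frac{\sigma^2}T\int_0^T\E_Q\Big[\frac{\Delta\psi}\psi(t,x_t)\Big]dt .
\end{equation}

\section{Deriving the exact identities}\label{s:exact}

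\begin{proof}[Proof of Theorem~\ref{t:exact}]
(a) Put $\eta=\xi$ in \eqref{e:verify} and use $r\Delta U=C\dv\xi$. This gives the formula for $L_s$. Since $\kappa_s$ is continuous in $s$, the derivative of $L_s$ at $s=\sigma$ is $C\sigma\kappa$. The optimal loss at noise level $s$ is at most $L_s$, with equality at $s=\sigma$. Hence it has the same derivative there.

(b) The same comparison in the variable $C$ gives $\partial L/\partial C=\sigma^2\cE/2$. Along the curve $C=r/\sigma^2$ we therefore have
\[
\frac{dL}{d\sigma}=\frac r\sigma(\kappa-\cE).
\]
Integrate, and use $0\le L/r\le\sup W$.

(c) The map $f$ is a covering with $D=|\det\nabla f|$ sheets. For any noise level and noise path, $x_0\mapsto x_T$ is then a covering with $D^T$ sheets. By Liouville's formula, the absolute value of its Jacobian determinant is $D^T\exp\int_0^T\dv\xi\,dt$. Hence
\[
\int\exp\Big(\int_0^T\dv\xi\,dt\Big)dx_0=1 .
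\]
For $s=0$ the exponent equals $2T(L_0-L)/r$ by (a). For every $s$, Jensen's inequality gives $\int\kappa_s\,dx_0\ge0$. The cases $s=0$ and $s=\sigma$, together with (a), give the remaining claims.
\end{proof}

The monotonicity can fail when $\dv F\ne0$. On $\TT$, take $f=\mathrm{id}$, $F=-\sin2\pi x$, $\phi=\cos2\pi x$ and $y=-1$. The stationary uncorrected loss tends to $2$ as $\sigma\to0$ and to $3/4$ as $\sigma\to\infty$. For fixed $T$ and $\sigma$, the optimal loss tends to the uncorrected loss as $C\to\infty$. So more noise can lower $\int L\,dx_0$ when $T$, and then $C$, are large.

\section{Deriving the corrected exponent}\label{s:main}

In this section we assume \eqref{e:H}, fix $r$, and take $\sigma$ small. The constant $K$ may change from line to line. It depends only on the quantities listed in Theorem~\ref{t:main}, and so does $O(\cdot)$. We lift $\theta$ to $\R^k$ when convenient; the lift of $g$ is a diffeomorphism whose inverse contracts by $1/a$. Set
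\begin{equation}\label{e:A}
A:=\|\nabla g\|_\infty^2+\sqrt{2k}\,\|\nabla^2g\|_\infty+2,\qquad c:=e^{-A-1}.
\end{equation}

\subsection{Bounds on the correction}

The symmetric matrix $N:=\nabla\xi=\sigma^2\nabla^2U$ is not a small perturbation. We show that its $\theta\theta$ block is bounded below and controls the mixed block.

\begin{lemma}[Hessian bounds]\label{l:hess}
Let $R:=AI+N_{\theta\theta}$. At every $(t,x)$,
\begin{gather}
|\nabla_zU|+|\nabla_z^2U|\le K,\qquad |\nabla U|\le K\sigma^{-2},\qquad |\Delta\psi|\le K\sigma^{-4}\psi,\label{e:crude}\\
R\succeq I,\qquad \|N_{z\theta}R^{-1/2}\|\le K\sigma .\label{e:mixed}
\end{gather}
\end{lemma}

\begin{proof}
Let $t\in[n,n+1)$, and first suppose $n+2\le T$. Fix a unit vector $u\in\R^k$, and move the starting point of the uncorrected process from $\theta$ to $\theta+\varepsilon u$. Just after time $n+1$, the displacement in $\theta$ is
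\[
w(\varepsilon)=g(\theta_{(n+1)-}+\varepsilon u)-g(\theta_{(n+1)-}).
\]
During $[n+1,n+2]$, add the drift $-w/\sigma$ to the $\theta$-part of the Brownian motion. This removes the displacement in $\theta$ by time $n+2$. Let $b$ be the increment of that Brownian motion over this interval. Girsanov's theorem gives
\[
\psi(t,\theta+\varepsilon u,z)=\E\,e^{\cA},\qquad
\cA:=-\widetilde S(\varepsilon,z)+\frac{w\cdot b}\sigma-\frac{|w|^2}{2\sigma^2},
\]
where $\widetilde S$ is the integral of $W$ over $[t,T]$ along the displaced path. The $\theta$-path does not depend on $z$, and perturbations of $z$ decay geometrically. So the first and second derivatives of $\widetilde S$ in $(\varepsilon,z)$ are bounded by $K$ on every path. At $\varepsilon=0$,
\[
\cA_\varepsilon=\frac{(\nabla g\,u)\cdot b}\sigma+O(1),\qquad
\cA_{\varepsilon\varepsilon}=\frac{\nabla^2g(u,u)\cdot b}\sigma-\frac{|\nabla g\,u|^2}{\sigma^2}+O(1),
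\]
and $\cA_z,\cA_{\varepsilon z},\cA_{zz}$ are $O(1)$. Let $\langle\cdot\rangle$ be the expectation with normalized weight $e^{\cA}$ at $\varepsilon=0$. For any two of the variables $(\varepsilon,z)$,
\begin{equation}\label{e:cov}
\partial_iU=\langle\cA_i\rangle,\qquad
\partial_i\partial_jU=\langle\cA_{ij}\rangle+\Cov(\cA_i,\cA_j),
\end{equation}
where the covariance is taken under $\langle\cdot\rangle$.

We claim that $\langle\sigma^2|b|^2\rangle\le2k$. Condition on the fractional part of one coordinate $\sigma b^i$, on its Brownian bridge, and on all the other noise. Changing $\sigma b^i$ by an integer leaves the path on $\TT^k\times\R^m$ unchanged outside $[n+1,n+2]$. Thus $\sigma b^i$ ranges over a coset of $\mathbb Z$, with weights $e^{-v^2/2\sigma^2}$ up to a factor $e^{\sup W}$. The coset has a point with $|v|\le1/2$. So the conditional second moment is at most
\[
1+e^{\sup W}\sum_{|v|>1}v^2e^{-(v^2-1/4)/2\sigma^2}\le2
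\]
for small $\sigma$. This proves the claim.

Now \eqref{e:crude} follows from \eqref{e:cov}. By the choice of $A$, we also get
\[
u^\top Ru\ge1+\sigma^2\Var\cA_\varepsilon .
\]
The Cauchy--Schwarz inequality in \eqref{e:cov} then gives
\[
|N_{z\theta}u|\le K\sigma^2\big(1+\sqrt{\Var\cA_\varepsilon}\big)\le K\sigma\,(u^\top Ru)^{1/2},
\]
which is \eqref{e:mixed}. If $t\ge T-1$, no drift is needed, and the same argument applies with $\cA=-\widetilde S$.
\end{proof}

\subsection{Growth of unstable volume}

The next lemma shows that the contraction falls on the $k$ leading directions, up to a small error.

\begin{lemma}[pathwise volume growth]\label{l:cone}
On every path of the corrected system, run at any noise level $s\ge0$,
\[
\Big|\log\|\wedge^k\Gamma\|-\sum_{n=1}^T\ell(\theta_{n-})-\int_0^T\dv\xi\,dt\Big|
\le K+K\sigma\int_0^T\tr R\,dt .
\]
Moreover $\tr R=kA+\dv\xi+O(\sigma^2)$.
\end{lemma}

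\begin{proof}
The last statement follows from \eqref{e:crude}. For $m=0$, the first is Liouville's formula. For $m>0$, represent a tangent $k$-plane as the graph of a matrix $q:\R^k\to\R^m$, and let $|q|$ be the Frobenius norm. Between integer times, tangent vectors solve $\dot v=Nv$, so
\[
\dot q=N_{z\theta}+N_{zz}q-q(R-AI)-qN_{\theta z}q .
\]
By Lemma~\ref{l:hess}, and then by completing the square,
\begin{align*}
\frac12\frac d{dt}|q|^2
&\le A|q|^2-|qR^{1/2}|^2+K\sigma(1+|q|^2)\,|qR^{1/2}|+K\sigma^2|q|^2\\
&\le A|q|^2+K\sigma^2(1+|q|^2)^2 .
\end{align*}
No upper bound on $R$ is needed here.

Put $q_0:=\max\{1,\sup|\nabla_\theta G|/(a-1)\}$ and $q_1:=e^{A+1}q_0$. For small $\sigma$ and $1\le|q|\le q_1$, the last bound is less than $(A+1)|q|^2$. So if $|q|\le q_0$ at the start of a unit interval, then $|q|\le q_1$ throughout it. At the integer time, $q$ becomes $(\nabla_\theta G+\nabla_zG\,q)(\nabla g)^{-1}$, whose norm is at most
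\[
(\sup|\nabla_\theta G|+cq_1)/a\le q_0 .
\]
Hence a plane that starts with $|q|\le q_0$ has $|q|\le q_1$ for all time.

Volume on such a plane is comparable to the volume of its projection on the $\theta$-coordinates. The logarithm of the projected volume jumps by $\ell(\theta_{n-})$ at time $n$. Between integer times it changes at the rate
\[
\tr(N_{\theta\theta}+N_{\theta z}q)=\dv\xi+O(\sigma\tr R),
\]
by \eqref{e:mixed}. So the stated estimate holds for the image of each unit $k$-vector whose plane has $|q|\le q_0$. Finitely many such $k$-vectors form a basis of $\wedge^k\R^{k+m}$, so it holds for the operator norm.
\end{proof}

\subsection{Contraction equals energy}

The function $\psi$ may vary sharply in $\theta$. The weight coming from the past, however, is smooth along unstable leaves, so we can integrate by parts in \eqref{e:defect}.

\begin{lemma}[energy identity]\label{l:energy}
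$|\kappa-\cE|\le K\sigma+K/(\sigma^2T)$.
\end{lemma}

\begin{proof}
Fix $t\ge1$ and let $b:=(\theta_{1-}-\theta_0)/\sigma\in\R^k$, computed on the lifted path. Under $P$, this is a standard Gaussian vector. Condition on its Brownian bridge and on all the other noise. Then $b\mapsto\theta_t$ is a diffeomorphism of $\R^k$. Use $\theta=\theta_t$ as the variable of integration, and write $z_t=\zeta(\theta)$. For a bounded function $Y$, the conditional expectation of $e^{-S_t}Y(x_t)$ is
\[
\int_{\R^k}Y(\theta,\zeta(\theta))\,p(\theta)\,d\theta,\qquad
\log p=-\frac{|b|^2}2-\sum_{1\le n\le t}\ell(\theta_{n-})-S_t+\text{const}.
\]
The earlier values $\theta_s$ are obtained from $\theta$ by translations and by the contraction $g^{-1}$. Their first and second derivatives in $\theta$ are therefore at most $Ka^{s-t}$. The same bound holds for $z_s$, because $\|\nabla_zG\|<1$ and $z_0$ is fixed. Summing geometric series gives
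\[
|\nabla\zeta|+|\nabla^2\zeta|\le K,\qquad
|\nabla\log p|\le K\big(1+a^{-t}|b|/\sigma\big).
\]

For $1\le i\le k$, evaluate $Y_i:=\partial_{\theta_i}\psi-\partial_i\zeta\cdot\nabla_z\psi$ at $(t,\theta,\zeta(\theta))$. In its derivative along the graph, the mixed derivatives of $\psi$ cancel:
\[
\frac{dY_i}{d\theta_i}=\partial_{\theta_i}^2\psi-\nabla_z^2\psi(\partial_i\zeta,\partial_i\zeta)-\partial_i^2\zeta\cdot\nabla_z\psi .
\]
By \eqref{e:crude}, we have $\sum_i dY_i/d\theta_i=\Delta\psi+O(\psi)$. Also $|Y_i|\le K\psi|\nabla U|$. Integrate by parts against $p$, which has Gaussian decay. Then average over the conditioning and divide by $\psi(0,x_0)$. The density of $Q$ on paths up to time $t$ is $e^{-S_t}\psi(t,x_t)/\psi(0,x_0)$, so we obtain
\[
\Big|\E_Q\frac{\Delta\psi}\psi(t,x_t)\Big|
\le K+K\,\E_Q\Big[|\nabla U(t,x_t)|\big(1+a^{-t}|b|/\sigma\big)\Big].
\]
By \eqref{e:crude}, $|\xi|\le K$, and hence $\E_Q|b|\le K/\sigma$. The term containing $b$ is thus at most $Ka^{-t}\sigma^{-4}$. For $t<1$ we use the last bound in \eqref{e:crude}. Substituting in \eqref{e:defect},
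\[
|\cE-\kappa|\le K\sigma^2+\frac KT\,\E_Q\int_0^T|\xi|\,dt+\frac K{\sigma^2T}.
\]
The middle term is at most $K\sigma\sqrt\cE$, and $\cE\le2\sup W$ by \eqref{e:split}.
\end{proof}

\subsection{Small-noise limit}

It remains to identify $\cE$ and $\lambda_\sigma$. Let $Y:=(S,\sum_{n=1}^T\ell(\theta_{n-}))\in\R^2$. For $\beta\in\R^2$ with $|\beta|\le1$, define
\[
\cP_\sigma(\beta):=\frac1T\log\E_P\,e^{-S-\beta\cdot Y},\qquad
\cP_0(\beta):=\frac1T\log\int_{\TT^k}e^{-S-\beta\cdot Y}d\theta .
\]
In the second expression, $S$ and $Y$ are evaluated on the noise-free orbit of $(\theta,z_0)$. Both functions are convex.

\begin{lemma}[comparison with zero noise]\label{l:pressure}
$|\cP_\sigma-\cP_0|\le K\sigma+K/(\sigma^2T)$.
\end{lemma}

\begin{proof}
The variable $\theta_{1-}\in\TT^k$ is independent of $z_{1-}$, and its density lies between $e^{-K/\sigma^2}$ and $e^{K/\sigma^2}$. The first unit of time contributes $O(1)$ to $S$. So replacing $\theta_0$ by a uniform random point changes $T\cP_\sigma$ by at most $K/\sigma^2$.

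Now fix the noise, and let $b_n^*:=\sup_{n\le t\le n+1}|B_t-B_n|$. The lifts of the noisy and the noise-free maps $\theta_0\mapsto\theta_T$ carry translations by $\mathbb Z^k$ to translations by the same lattice. In both integrals, change the variable to $\theta_T$, ranging over a fundamental domain of this lattice. The Jacobian factor is $\exp(-\sum_n\ell(\theta_{n-}))$.

Compare the two orbits that have the same $\theta_T$ and $z_0$. Their distances $\delta_n$ in $\theta$ and $\delta'_n$ in $z$ satisfy $\delta_T=\delta_0'=0$ and
\[
\delta_n\le\delta_{n+1}/a+\sigma b_n^*,\qquad
\delta'_{n+1}\le c\,\delta'_n+K(\delta_n+\sigma b_n^*).
\]
So $\sum_n(\delta_n+\delta_n')\le K\sigma\sum_nb_n^*$, and the logarithms of the two integrands differ by at most $K\sigma\sum_nb_n^*$. The $b_n^*$ are independent and identically distributed, with Gaussian tails. Hence $\log\E\exp(\pm K\sigma\sum_nb_n^*)=O(\sigma T)$.
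\end{proof}

Let $\mu_\beta$ have density proportional to $e^{-S-\beta\cdot Y}$ on $\TT^k$, so that $\mu_0=\mu$. In the next lemma, $\theta_n=g^n\theta$. Its proof adapts the coupling of Bressaud, Fern\'andez and Galves \cite{BFG} to data that need not be stationary.

\begin{lemma}[posterior fluctuations]\label{l:var}
Under $\mu_\beta$, each component of $Y$ has variance at most $KT$, and the density of $\theta_T$ lies between $1/K$ and $K$.
\end{lemma}

\begin{proof}
Given $\theta_n$ with $n\le T$, the point $\theta_0$ ranges over $g^{-n}\theta_n$ with weights $e^{-V}$, where
\[
V:=S+\beta\cdot Y+\sum_{i<n}\ell(\theta_i)=\sum_{i<T}V_i(x_i)
\]
and the functions $V_i$ are uniformly Lipschitz. Call $\theta_n,\tilde\theta_n$ \emph{$j$-close} if they have lifts with $|g^i\theta_n-g^i\tilde\theta_n|\le\sqrt k\,a^{i-j}$ for $0\le i\le j$. Every pair is $0$-close. Using these lifts, match $g^{-n}(\theta_n+v)$ with $g^{-n}(\tilde\theta_n+v)$ for $v\in\mathbb Z^k$.

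Matched orbits satisfy $|x_i-\tilde x_i|\le Ka^{i-n-j}$ for $i\le n+j$. So the terms with $i\le n+j/2$ contribute at most $Ka^{-j/2}$ to $V-\tilde V$. A later term depends on the choice of preimage only through $z_i$, and varies by at most $Kc^{i-n}$. Therefore $V-\tilde V$ is independent of the choice of matched pair, up to an error $K\rho^j$, where $\rho:=\max(1/a,c)^{1/2}<1$.

For $n=T$ and $j=0$ there are no later terms, so $|V-\tilde V|\le K$. The density of $\theta_T$ is proportional to the sum of the weights, which proves the second claim.

Next, couple the two conditional laws by choosing preimages one step at a time. From a $j$-close pair, we can choose matched preimages with probability at least $e^{-K\rho^j}$, and these are $(j+1)$-close. Otherwise we restart with $j=0$. Each start is the last one with probability at least $e^{-K/(1-\rho)}$. Hence the expected number of restarts is bounded, and
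\[
\E\sum_{i\le n}\dist(\theta_i,\tilde\theta_i)\le K .
\]
Suppose that $g\theta_n=g\tilde\theta_n$, or that $n=T$. Then there are no later differences in $\theta$ within the window. The differences in $z$ have sum at most $K$ times that of the differences in $\theta$. So the two conditional expectations of $Y$ differ by at most $K$.

It follows that the martingale $\E[Y\mid\theta_n]$, for $n=T,T-1,\dots,0$, has bounded increments, and that its first term has bounded oscillation. Its last term is $Y$, which gives the variance bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $T\ge\sigma^{-3}$. Lemma~\ref{l:energy} gives $\kappa=\cE+O(\sigma)$, so $\kappa$ is bounded. Consequently $\E_Q\int_0^T\tr R\,dt\le KT$. Taking expectations in Lemma~\ref{l:cone},
\[
\Lambda=\lambda_\sigma-\kappa+O(\sigma)=\lambda_\sigma-\cE+O(\sigma).
\]

By Lemma~\ref{l:var}, the second derivatives of $\cP_0$ are bounded. By convexity, each partial derivative of $\cP_\sigma$ at $0$ lies between its two one-sided difference quotients with step $\sqrt\sigma$. Lemma~\ref{l:pressure} then gives $\nabla\cP_\sigma(0)=\nabla\cP_0(0)+O(\sqrt\sigma)$, that is,
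\[
\lambda_\sigma=\lambda+O(\sqrt\sigma),\qquad \E_QS/T=\E_\mu S/T+O(\sqrt\sigma).
\]
Since $L/r=-\cP_\sigma(0)$, equation \eqref{e:split} becomes
\begin{equation}\label{e:info}
\cE/2=-\cP_0(0)-\E_\mu S/T+O(\sqrt\sigma).
\end{equation}

Finally, let $p_T$ be the density of $\theta_T$ under $\mu$. The conditional probability of $\theta_0$ given $\theta_T$ is
\[
\exp\Big(-S-\sum_{n<T}\ell(\theta_n)-T\cP_0(0)\Big)\Big/p_T(\theta_T).
\]
Lemma~\ref{l:var} bounds $\log p_T$, so $h=\lambda+\E_\mu S/T+\cP_0(0)+O(1/T)$. With \eqref{e:info}, this gives $\cE=2(\lambda-h)+O(\sqrt\sigma)$.
\end{proof}

\section{Application in 4D-Var: the two phases}\label{s:phases}

\subsection{One unstable direction}

\begin{corollary}[two phases]\label{c:phases}
Assume \eqref{e:H} with $k=1$. In each statement, $\sigma$ is small once $r$ is fixed, and $T\ge\sigma^{-3}$.
\begin{enumerate}
\item[(a)] If $r>\sup|\phi-y|^2/\log a$, then $\Lambda>0$.
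\item[(b)] Suppose $y_t=\phi(x^*_{\lfloor t\rfloor})$ for an orbit $x^*$ of $f$ with $|z_0^*-z_0|\le1$. Suppose also that $|\phi(x)-\phi(x')|\ge c_\phi\dist(\theta,\theta')$ for some $c_\phi>0$. Then for every $\varepsilon>0$ and all sufficiently small $r$, we have $|\Lambda+\lambda|\le\varepsilon$. In particular $\Lambda<0$ for small $r$.
\item[(c)] On the noise-free rerun, $T^{-1}\log\|\Gamma\|\ge\log a-2L/r-K\sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $\lambda_\sigma\ge\log a$, and $\cE\le\sup|\phi-y|^2/r$ by \eqref{e:split}. Apply Theorem~\ref{t:main}.

(b) Pull back a unit interval centered at $\theta_T^*$ along the true orbit. The resulting set has measure at least $e^{-T\max\ell}$, and $S=O(1)$ on it. The relative entropy of $\mu$ with respect to Lebesgue measure is nonnegative, so
\[
\E_\mu S/T\le-\cP_0(0)\le\max\ell+O(1/T).
\]
Call a time $n<T$ bad if $\dist(\theta_n,\theta_n^*)\ge1/(2\max|g'|)$. By the assumption on $\phi$, for large $T$ the expected fraction $p$ of bad times is at most $K_1r$, with $K_1$ independent of $r$.

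Distinct preimages of a point are at distance at least $1/\max|g'|$. So $\theta_{n+1}$ determines $\theta_n$ whenever $n$ is not bad. Given $\theta_T$, the orbit is thus specified by the set of bad times and the branches chosen at those times. If $g$ has $D$ sheets, then
\[
h\le-p\log p-(1-p)\log(1-p)+p\log D .
\]
This tends to zero with $r$. Apply Theorem~\ref{t:main}, and note that $\lambda\ge\log a$.

(c) Lemma~\ref{l:cone} with $s=0$ gives the lower bound $\log a-(1-K\sigma)\kappa_0-O(\sigma)$. By Theorem~\ref{t:exact}(a), $\kappa_0=2(L-L_0)/r\le2L/r$.
\end{proof}

\subsection{How to use}

In the setting of Theorem~\ref{t:main}, the damping supplied by the correction can be read from the loss without computing a Jacobian. Up to $O(\sigma)$, it is the mean of $|\xi|^2/\sigma^2$. For $k=1$, the noise-free rerun remains unstable when the training loss is below $\frac12C\sigma^2\log a$ by more than $O(\sigma)$.

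A negative exponent does not certify that the true orbit has been found. When $0<h<\lambda/2$, the corrected system contracts on average while the posterior still has positive entropy. Nor does it bound the moments of the Jacobian. For $k=1$ and any fixed noise path, $\theta_0\mapsto\theta_T$ has degree $\pm D^T$, so $\int\|\Gamma\|\,d\theta_0\ge D^T$ in both phases. Thus $\Lambda<0$ alone is no reason to turn off the damping in the adjoint path-kernel method.

All our results concern the minimizer over all adapted corrections, and we make no claim about the cubic family of \cite{Ni}. Theorem~\ref{t:exact}(a) and (b) apply to the Lorenz models once the drift and the observation are cut off outside a large ball. Whether the half-entropy law holds for those flows, or for general hyperbolic attractors, is not settled here.

\end{document}
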